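# Variance-profiled forward regression and the sharp limits of screening in ultra-high dimensional Gaussian varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variable screening in varying coefficient and varying coefficient partially linear models whose dimension $p$ grows faster than any power of the sample size $n$. We assume conditionally independent Gaussian predictors and errors, Lipschitz unknown functions and a bounded signal-to-noise ratio. We propose a forward regression that adds up to $D$ predictors per step and profiles out a variance function, even when the errors are homoscedastic. For every configuration of effects, its sure screening threshold is $n=2\ln p/\Gamma_D$, with $\Gamma_D$ explicit. Below this threshold, when the $s$ relevant predictors are hidden at random, every stepwise procedure with the same $D$ fails, as do all statistics that combine at most $D$ predictors at a time. For $D\ge s$, every method fails. We then consider effects concentrated in windows that are spread smoothly over an interior range of the index variable. As the windows become narrow, the thresholds for $D=1$ and $D=s$ coincide. In such models one-at-a-time forward regression approaches the information limit without knowing the windows, the effect sizes or the sparsity.

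*Key words:* Varying coefficient partially linear model; forward regression; sure screening; sharp threshold; statistical–computational gap; spatial coupling

*AMS subject classifications:* primary 62G08; secondary 62J05, 62B10

## 1. Introduction

When candidate predictors far outnumber observations, an analysis usually starts by reducing them to a short list. The list should have the sure screening property of Fan and Lv [6]: it should contain every relevant predictor with probability tending to one. Wang [24] proved this property for forward regression in linear models. It was later established for partially linear models by Liang et al. [16], and for varying coefficient models by Fan et al. [7] and Cheng et al. [3]. Li et al. [15] treated the varying coefficient partially linear model (VCPLM) by profile forward regression (PFR).

These results give sufficient conditions. For $s$ coefficients of size $s^{-1/2}$, the conditions of [15] require $n\gg s^{12}\ln p$. They do not say how many observations screening actually needs, or whether a fast method can work with that number.

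More is known for linear models with independent Gaussian predictors. At a high signal-to-noise ratio (snr), the Lasso and orthogonal matching pursuit succeed with about $2s\ln p$ observations; see Wainwright [23] and Fletcher and Rangan [8]. Takeuchi [21] obtained the threshold of Bayesian message passing. For equal effect sizes and very sparse signals, however, the information limit is only $2s\ln p/\ln(1+\mathrm{snr})$; see [10, 17, 19]. This gap is believed to be intrinsic to fast algorithms; see Gamarnik and Zadik [9] and Bandeira et al. [1].

We show that the index variable of a semiparametric model can remove the gap. Consider

$$Y=\boldsymbol X^\top\boldsymbol\alpha(U)+\boldsymbol Z^\top\boldsymbol\beta(U)+\varepsilon,\tag{1.1}$$

where $U\in[0,1]$, $\boldsymbol X\in\mathbb R^q$ with $q$ fixed, and $\boldsymbol Z\in\mathbb R^p$. A constant $\boldsymbol\beta$ gives the VCPLM. Under the Gaussian and regularity conditions of Section 3, we obtain three results.

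1. A modification of PFR that adds up to $D$ predictors per step screens successfully once $n$ exceeds $2\ln p/\Gamma_D$ by a fixed factor (Theorem 3.1).
2. For every $D$, this constant is optimal among stepwise procedures and among statistics of column degree $D$. For $D\ge s$ it is optimal among all methods (Theorem 3.2).
3. For effects concentrated in narrow, smoothly spread windows of $U$, the ratio $\Gamma_1/\Gamma_s$ is arbitrarily close to one (Theorem 4.1). This can happen with constant coefficients, if the predictor variances change with $U$.

The closest earlier ideas come from coding theory. Joseph and Barron [11] reach channel capacity by successive decoding with prescribed unequal amplitudes. Spatial coupling reaches information limits through a banded design; see Kudekar et al. [13], Krzakala et al. [12], Donoho et al. [4] and especially Rush et al. [18]. The moving front in the proof of Theorem 4.1 is the mechanism of that literature. There the design is built for the purpose, and the decoder knows its structure and the law of the coefficients. Here the effects are arbitrary and unknown, a nonparametric nuisance is present, and every configuration has a matching lower bound.

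For linear models, the formula for $\Gamma_s$ goes back to Jin et al. [10]. Our converse truncates likelihood ratios, as in Scarlett and Cevher [19]. Bandeira et al. [1] proved a sharp low-degree bound for detection with equal coefficients. Ours concerns estimation of the support, in the sense of Schramm and Wein [20], and uses coordinate degree as in Kunisky [14].

Section 2 describes the method and Section 3 gives the thresholds. Section 4 applies them to localized effects. The proofs are in the Appendix.

## 2. Variance-profiled forward regression method

We begin with the population idea. Suppose that $\mathrm E(Z_j|U,\boldsymbol X)=\boldsymbol X^\top\boldsymbol\mu_j(U)$. Put $Z_j^*=Z_j-\boldsymbol X^\top\boldsymbol\mu_j(U)$ and $\boldsymbol\eta=\boldsymbol\alpha+\sum_j\beta_j\boldsymbol\mu_j$. As in [15], Model (1.1) becomes

$$Y-\boldsymbol X^\top\boldsymbol\eta(U)=\sum_{j\in\mathcal T}\beta_j(U)Z_j^*+\varepsilon,$$

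where $\mathcal T=\{j:\beta_j\not\equiv0\}$ has size $s$. Let $v_j(U)$ and $\sigma^2(U)$ be the conditional variances of $Z_j$ and $\varepsilon$. For $A\subset\mathcal T$, define

$$w_j=\beta_j^2v_j,\qquad w_A=\sum_{j\in A}w_j,\qquad V_A=\sigma^2+w_A.$$

If the predictors are conditionally independent and those in $A$ have not yet been selected, the residual has variance $V_A(u)$ at $U=u$. This generally depends on $u$ even when $\sigma$ is constant. A predictor is easiest to detect where the other omitted predictors contribute little, and the pooled residual sum of squares ignores this information. We therefore profile the Gaussian likelihood over a variance function as well.

Take $n$ independent observations, collected in $(\boldsymbol U,\mathbf X,\mathbf Z,\boldsymbol Y)$. Divide $[0,1]$ into $K$ equal bins, and each bin into $H=\lceil n^{2/3}/K\rceil$ equal cells. Bin $k$ has midpoint $u_k$ and contains $n_k$ observations; empty bins are ignored.

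Let $\mathcal W_k\subset\mathbb R^{n_k}$ be the space of vectors with entries $\boldsymbol X_i^\top\boldsymbol a(U_i)$, where $\boldsymbol a$ is constant on each cell. For a model $\mathcal M\subset\{1,\ldots,p\}$, let $\mathrm{RSS}_k(\mathcal M)$ be the residual sum of squares from regressing $\boldsymbol Y$, within bin $k$, on $\mathcal W_k$ and the columns in $\mathcal M$. In the spirit of Chen and Chen [2], set

$$\ell(\mathcal M)=\sum_{k=1}^Kn_k\ln\mathrm{RSS}_k(\mathcal M),\qquad \mathrm{EBIC}(\mathcal M)=\ell(\mathcal M)+2\zeta|\mathcal M|\ln p,$$

where $\zeta>1$ is fixed and $\ln0=-\infty$. Variance-profiled forward regression (VPFR) with step size $D$ proceeds as follows.

(1) Start from $\mathcal M^{(0)}=\emptyset$.

(2) (Forward step $t\ge1$)

  a) (Evaluation). Compute $\mathrm{EBIC}(\mathcal M^{(t-1)}\cup B)$ for every $B$ disjoint from $\mathcal M^{(t-1)}$ with $0\le|B|\le D$.

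  b) (Screening). Let $B_t$ be the minimizer, and put $\mathcal M^{(t)}=\mathcal M^{(t-1)}\cup B_t$. Ties are broken by a fixed ordering of sets in which $\emptyset$ comes first.

(3) (Stopping). Stop when $B_t=\emptyset$, and return $\widehat{\mathcal M}=\mathcal M^{(t)}$.

The cost is $p^D$ times a polynomial in $n$ and $D$. For $D=1$ it is linear in $p$.

## 3. Theoretical properties

The model and $D$ may change with $n$. The dimension $q$ and the constant $\kappa\ge1$ below are fixed.

(C1) $U$ has a density $\pi$ on $[0,1]$ with $1/\kappa\le\pi\le\kappa$, and $\mathrm E\|\boldsymbol X\|^2\le\kappa$.

(C2) Given $(U,\boldsymbol X)$, the variables $Z_1,\ldots,Z_p,\varepsilon$ are independent, with $Z_j\sim\mathcal N(\boldsymbol X^\top\boldsymbol\mu_j(U),v_j(U))$ and $\varepsilon\sim\mathcal N(0,\sigma^2(U))$.

(C3) The functions $\boldsymbol\alpha,\boldsymbol\mu_j,v_j,\sigma^2$ are bounded by $\kappa$ and $\kappa$-Lipschitz, and $v_j,\sigma^2\ge1/\kappa$.

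(C4) With $b_j=\sup_u|\beta_j(u)|$, we have $\sum_jb_j^2\le\kappa$, and $\beta_j$ is $\kappa b_j$-Lipschitz.

(C5) (Dimension) $1\le s\le n$ and $\ln n=o(\ln p)$.

(C6) (Tuning) $K\to\infty$, $K\le n^{1/3}$, $K\ln n=o(\ln p)$ and $D\ln p=O(n)$.

Condition (C2) is stronger than the covariance condition of [15]; we use it to obtain exact constants. For the VCPLM, (C4) only bounds $\|\boldsymbol\beta\|$. Condition (C5) includes the usual regime $\ln p=n^\xi$.

For $B\subset A\subset\mathcal T$, define

$$\Delta(B,A)=\mathrm E\ln\frac{V_A(U)}{V_{A\setminus B}(U)},\qquad \Gamma_D=\min_{\emptyset\ne A\subset\mathcal T}\ \max_{B\subset A,\ 1\le|B|\le D}\frac{\Delta(B,A)}{|B|}.\tag{3.1}$$

Thus $\Gamma_D$ is the best gain per added predictor at the least favorable set of omitted predictors. It is nondecreasing in $D$, and

$$\Gamma_D=\Gamma_s=\min_{\emptyset\ne A\subset\mathcal T}\frac1{|A|}\mathrm E\ln\Big\{1+\frac{w_A(U)}{\sigma^2(U)}\Big\}\qquad\text{for }D\ge s.\tag{3.2}$$

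To see this, call the last minimum $\gamma$. Taking $B=A$ gives $\Gamma_s\ge\gamma$. At a set $A$ attaining $\gamma$, we have $\Delta(B,A)=\Delta(A,A)-\Delta(A\setminus B,A\setminus B)\le\gamma|B|$ for all $B\subset A$, which gives the reverse inequality.

**THEOREM 3.1.** *Suppose that* (C1)–(C6) *hold and that $n\Gamma_D\ge(2\zeta+\delta)\ln p$ for a fixed $\delta>0$. Then, for some constant $C_0$,*

$$\Pr\Big(\mathcal T\subset\widehat{\mathcal M},\ \ |\widehat{\mathcal M}|\le s+C_0s\frac{\ln n}{\ln p}\Big)\longrightarrow1.$$

*If also $D\ln n=o(\ln p)$, in particular if $D$ is fixed, then $\Pr(\widehat{\mathcal M}=\mathcal T)\to1$.*

**REMARK 1.** The constant $\zeta$ may be arbitrarily close to one. For $D=1$ the order of entry does not depend on $\zeta$. Hence the first $s$ variables on the unstopped path are exactly the relevant ones, with probability tending to one, whenever $n\Gamma_1\ge(2+\delta)\ln p$.

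For the converse, the positions of the relevant predictors must be unknown. Label these predictors $1,\ldots,s$, and take disjoint groups $\mathcal J_1,\ldots,\mathcal J_s\subset\{1,\ldots,p\}$ of size $N=\lfloor p/s\rfloor$. Give every predictor in $\mathcal J_j$ the functions $(\boldsymbol\mu_j,v_j)$, and let any leftover predictors be standard normal. Attach $\beta_j$ to a uniformly chosen $J_j\in\mathcal J_j$, independently over $j$, and set all other coefficients to zero.

We call this the *hidden model*. Each of its realizations satisfies (C1)–(C5) and has the same $\Gamma_D$. Write $J_A=\{J_j:j\in A\}$ and $\mathcal J_A=\bigcup_{j\in A}\mathcal J_j$. We consider two classes of methods, both of which may know everything about the hidden model except the positions $J_j$.

- A *$D$-stepwise procedure* starts from the empty model and repeatedly adds the set $B$, $0\le|B|\le D$, of highest score, with ties broken in a fixed order. The score is any function of $B$, the previous choices, $(\boldsymbol U,\mathbf X,\boldsymbol Y)$, the columns already selected and the columns in $B$. Marginal screening and PFR are $1$-stepwise, and VPFR is $D$-stepwise.
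- A statistic has *column degree at most $D$* if it is a finite sum of terms, each depending on $(\boldsymbol U,\mathbf X,\boldsymbol Y)$ and at most $D$ columns of $\mathbf Z$, with at most polynomial growth in those columns. This includes all polynomials of degree $D$ in $\mathbf Z$.

**THEOREM 3.2.** *Suppose that* (C1)–(C5) *hold, that $D\le n$, and that $n\Gamma_D\le(2-\delta)\ln p$ for a fixed $\delta\in(0,1)$. Let $A$ attain the minimum in* (3.1), *and let $\ln d=o(\ln p)$. The following hold in the hidden model.*

(i) *Every $D$-stepwise procedure with at most $d$ steps selects no member of $J_A$, with probability tending to one.*

(ii) *Uniformly over statistics $g_l$ of column degree at most $D$,*

$$\mathrm E\sum_{l\in\mathcal J_A}\{g_l-\mathbf 1(l\in J_A)\}^2\ge\{1-o(1)\}|A|.$$

*Thus they do no better than $g_l\equiv0$. This remains true if columns outside $\mathcal J_A$ are not counted in the degree.*

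(iii) *If $D\ge s$, every data-dependent list of at most $d$ predictors contains $J_A$ with probability tending to zero.*

**REMARK 2.** Part (iii) and Theorem 3.1 identify $2\ln p/\Gamma_s$ as the information limit of sure screening. For $D<s$, the lower bound concerns the two stated classes; we do not claim it for all polynomial-time algorithms.

**REMARK 3.** Suppose that $\max_jb_j^2=O(1/s)$. For $|B|\le D$,

$$\Delta(B,A)\le\mathrm E\frac{w_B}{V_{A\setminus B}}\le\{1+O(D/s)\}\,\mathrm E\frac{w_B}{V_A}\le\{1+O(D/s)\}\sum_{j\in B}\Delta(\{j\},A).$$

Hence $\Gamma_D\sim\Gamma_1$ whenever $D=o(s)$. Within the two classes, improving on VPFR with $D=1$ therefore requires examining a positive fraction of $s$ predictors jointly.

## 4. Application to localized effects

As a benchmark, suppose that nothing depends on $U$ and that $w_j/\sigma^2=\mathrm{snr}/s$ for all $j\in\mathcal T$. Concavity of the logarithm gives

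$$\Gamma_D=\frac1D\ln\frac{1+\mathrm{snr}}{1+(1-D/s)\,\mathrm{snr}},\qquad 1\le D\le s.\tag{4.1}$$

Put $R^2=\mathrm{snr}/(1+\mathrm{snr})$ and let $s\to\infty$. The threshold for $D=o(s)$ is then $2s\ln p/R^2$, whereas the information limit is $2s\ln p/\ln(1+\mathrm{snr})$.

Now let each predictor act mainly in a window of $U$, as a gene might act during one stage of development. We allow finitely many types of effect, with different sizes and shapes.

(C7) The functions $\pi$ and $\sigma^2$ are fixed, positive and continuous, and $s\to\infty$. Each $j\in\mathcal T$ has a type $c_j\in\{1,\ldots,m\}$ and a location $t_j$ in a fixed closed interval $I\subset(0,1)$, and

$$w_j(u)=\frac1s\Big\{\frac1\omega\varphi_{c_j}\Big(\frac{u-t_j}{\omega}\Big)+\iota\Big\},\qquad0\le\iota\le\omega.$$

The $\varphi_c$ are fixed nonnegative Lipschitz functions supported in $[-1,1]$, with integrals $a_c>0$. There are fixed positive continuous functions $\nu_c$ on $I$ such that, uniformly over intervals $I'\subset I$,

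$$s^{-1}\#\{j:c_j=c,\ t_j\in I'\}\longrightarrow\int_{I'}\nu_c.$$

Independently drawn types and locations with densities $\nu_c$ satisfy the last requirement almost surely. In the VCPLM, (C7) arises from $\beta_j=\pm s^{-1/2}$ and $v_j=sw_j$ with $\iota=\omega$. It also arises from standard normal predictors with $\beta_j=\pm w_j^{1/2}$. Define

$$\gamma_*=\min_{u\in I}\ \min_{\emptyset\ne\Theta\subset\{1,\ldots,m\}}\frac{\pi(u)\ln\{1+\sum_{c\in\Theta}\nu_c(u)a_c/\sigma^2(u)\}}{\sum_{c\in\Theta}\nu_c(u)}.$$

**THEOREM 4.1.** *Under* (C7),

$$\lim_{\omega\to0}\ \limsup_{s\to\infty}\ \max_{D\ge1}|s\Gamma_D-\gamma_*|=0.\tag{4.2}$$

*Consequently, for every $\delta\in(0,1)$ there are $\omega_0>0$ and $\zeta>1$ such that the following hold for each fixed $\omega<\omega_0$, under* (C1)–(C5) *and* (C7) *with $K$ as in* (C6).

(i) *If $n\gamma_*\ge(2+\delta)s\ln p$, then VPFR with $D=1$ returns exactly $\mathcal T$ with probability tending to one.*

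(ii) *If $n\gamma_*\le(2-\delta)s\ln p$, then in the hidden model every list of size $p^{o(1)}$ misses a relevant predictor with probability tending to one.*

Table 1 compares the two settings for uniform $U$, constant $\sigma$, and one type with uniform locations and $a_1/\sigma^2=\mathrm{snr}$. The localized values are limits as $\omega\to0$ and then $I\uparrow(0,1)$, for which $\gamma_*\to\ln(1+\mathrm{snr})$.

Table 1: Asymptotic thresholds for $n/(s\ln p)$, computed from (4.1) and (4.2).

| $R^2$ | 50% | 70% | 90% | 99% |
|---|---|---|---|---|
| Constant effects, $D=o(s)$ | 4.00 | 2.86 | 2.22 | 2.02 |
| Constant effects, information limit | 2.89 | 1.66 | 0.87 | 0.43 |
| Localized effects, $D=1$ and information limit | 2.89 | 1.66 | 0.87 | 0.43 |

The gain is purely computational. For constant $\sigma$, Jensen's inequality and (3.2) show that replacing each $w_j$ by its mean cannot decrease $\Gamma_s$.

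**REMARK 4.** The pooled criterion does not obtain this gain at its first step. Consider the hidden model with constant $\boldsymbol\beta$ and $\sigma$, with $\mathrm Ev_j(U)=1$ and $\ln p=o(n)$, and with $\boldsymbol\alpha$ and $\boldsymbol\mu_j$ known to vanish.

By Bernstein's inequality, all columns have squared norm $n\{1+o_P(1)\}$. The relevant ones have inner products $n\beta_j+O_P(\sqrt{n\ln n})$ with $\boldsymbol Y$, uniformly in $j$. In group $\mathcal J_j$, the largest irrelevant inner product is $\{1+o_P(1)\}\{2n\mathrm E(v_jV_{\mathcal T})\ln p\}^{1/2}$. Moreover,

$$\sum_j\beta_j^2\mathrm E(v_jV_{\mathcal T})=\mathrm E(w_{\mathcal T}V_{\mathcal T})\ge\|\boldsymbol\beta\|^2(\sigma^2+\|\boldsymbol\beta\|^2),$$

so some group has $\mathrm E(v_jV_{\mathcal T})\ge\sigma^2+\|\boldsymbol\beta\|^2$. With equal $|\beta_j|$, ordinary forward regression therefore starts with an irrelevant predictor, with probability tending to one, whenever $n\le(2-\delta)s\ln p/R^2$.

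## 5. Appendix

The letters $C$ and $c$ denote positive constants that do not depend on $n$, except in Section 5.4, where $c$ is a type. Put $b_B^2=\sum_{j\in B}b_j^2$ and $\psi_{B,A}=\ln(V_A/V_{A\setminus B})$. Let $\boldsymbol m_j$, $\boldsymbol m_0$ and $\boldsymbol e_A$ be the vectors with entries

$$\boldsymbol X_i^\top\boldsymbol\mu_j(U_i),\qquad\boldsymbol X_i^\top\boldsymbol\eta(U_i),\qquad e_{A,i}=\varepsilon_i+\sum_{j\in A}\beta_j(U_i)Z_{ij}^*,$$

respectively, and let $\mathbf Z_{(j)}$ be column $j$ of $\mathbf Z$. When a bin is fixed, all vectors are restricted to it.

### 5.1. Some lemmas

**LEMMA 5.1.** *Assume* (C1)–(C5), *and let $K\to\infty$ with $K\le n^{1/3}$. Then $cb_B^2\le\Delta(B,A)\le Cb_B^2$. There is an event $\mathcal E$, determined by $(\boldsymbol U,\mathbf X)$ and with probability tending to one, on which the following hold uniformly in $k$, $j\ge1$ and $B\subset A\subset\mathcal T$:*

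(a) $cn/K\le n_k\le Cn/K$;

(b) $\mathrm{dist}(\boldsymbol m_j,\mathcal W_k)=o(1)$ *and* $\mathrm{dist}(\boldsymbol m_0,\mathcal W_k)=o(\sqrt s)$;

(c) *both $\sum_i\psi_{B,A}(U_i)$ and $\sum_kn_k\psi_{B,A}(u_k)$ equal $\{1+o(1)\}n\Delta(B,A)$.*

*Proof.* The supremum and the Lipschitz constant of $w_B$ are at most $Cb_B^2$. Every $V_A$ is $C$-Lipschitz with values in $[1/\kappa,C]$. Hence $\psi_{B,A}=\ln(1+w_B/V_{A\setminus B})$ has supremum and Lipschitz constant at most $Cb_B^2$, and $\psi_{B,A}\ge cw_B$. By (C4), $|\beta_j|\ge b_j/2$ on an interval of length $1/(2\kappa)$, so $\mathrm Ew_B\ge cb_B^2$. This proves the first claim.

Let $\mathcal E$ be the event that $|n_k/\mathrm En_k-1|\le n^{-1/4}$ for all $k$ and $\sum_i\|\boldsymbol X_i\|^2\le n^{7/6}$. Its probability tends to one by the Chernoff and Markov inequalities, and it implies (a).

Cells have length at most $n^{-2/3}$, so $\mathrm{dist}(\boldsymbol m_j,\mathcal W_k)\le\kappa n^{-1/12}$. The same argument applies to $\boldsymbol\eta$, whose Lipschitz constant is at most $C(1+\sum_jb_j)\le C\sqrt s$. This gives (b). Finally, each sum in (c) differs from $n\Delta(B,A)$ by $O\{nb_B^2(K^{-1}+n^{-1/4})\}$. □

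**LEMMA 5.2.** *Fix $\theta\in(0,1/2)$. There are $\delta_0>0$ and $C$ such that the following holds for all large $m$. Let $\boldsymbol z$ be Gaussian in $\mathbb R^l$, where $(1-\delta_0)m\le l\le m$. Suppose that $\|\mathrm E\boldsymbol z\|\le1$ and that its covariance has eigenvalues in $[1-\delta_0,1+\delta_0]$. Then $R=\|\boldsymbol z\|^2/\sum_{i\ge2}z_i^2$ satisfies $\mathrm ER^{\theta m}\le C$.*

*Proof.* Fix $a\in(2\theta,1)$. Take $\delta_0\le1/4$ so small that $2\theta(1+\delta_0)<a$ and $1-\delta_0\ge(1+a)/2$. Let $F=\{\sum_{i\ge2}z_i^2<am\}$. Outside $F$ we have $R^{\theta m}\le\exp(\theta z_1^2/a)$, which has bounded expectation.

The ratio of the density of $\boldsymbol z$ to the $\mathcal N(\mathbf 0,(1+2\delta_0)\mathbf I_l)$ density is at most

$$\Big(\frac{1+2\delta_0}{1-\delta_0}\Big)^{l/2}e^{1/(2\delta_0)}\le e^{2\delta_0m+1/(2\delta_0)}.$$

Under the spherical law, $1/R\sim\mathrm{Beta}\{(l-1)/2,1/2\}$. The beta moment formula and Stirling's formula then give $\mathrm ER^{am/2}\sim(1-am/l)^{-1/2}$, which is bounded. Under the same law, $\Pr(F)\le\Pr(\chi^2_{l-1}<am)\le e^{-c_am}$, where $c_a>0$ depends only on $a$.

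By Hölder's inequality, the contribution of $F$ under the original law is at most

$$C\exp\{2\delta_0m-c_a(1-2\theta/a)m\}.$$

This is bounded when $\delta_0$ is small enough. □

**LEMMA 5.3.** *Let $\phi(\cdot;V)$ be the $\mathcal N(0,V)$ density. For $B\subset A\subset\mathcal T$, put*

$$L_B=\prod_{i=1}^n\frac{\phi\{e_{A\setminus B,i};V_{A\setminus B}(U_i)\}}{\phi\{e_{A,i};V_A(U_i)\}}.$$

*Under* (C2), *for $0\le\theta\le1$,*

$$\mathrm E(L_B^\theta|\boldsymbol U,\mathbf X)\le\exp\Big\{\frac{\theta(1+\theta)}2\sum_i\psi_{B,A}(U_i)\Big\}.$$

*Proof.* The standardized versions $G_1,G_2$ of $e_{A,i},e_{A\setminus B,i}$ have correlation $\rho=\exp\{-\psi_{B,A}(U_i)/2\}$. The $i$th factor equals $\rho^{-1}\exp\{(G_1-G_2)(G_1+G_2)/2\}$. The variables $G_1\mp G_2$ are independent with variances $2(1\mp\rho)$. The $\theta$th moment of the factor is therefore

$$\rho^{-\theta}\{1-\theta^2(1-\rho^2)\}^{-1/2}\le\rho^{-\theta-\theta^2},$$

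where we used $1-tx\ge(1-x)^t$ for $t,x\in[0,1]$. Multiply over $i$. □

### 5.2. Proof of Theorem 3.1

Condition on $(\boldsymbol U,\mathbf X)$ in $\mathcal E$. Since $\Gamma_D\le\Gamma_s\le C/s$, the hypothesis gives $s\ln p=O(n)$. By (C6),

$$s\ln n+D+qH=o(n/K).\tag{5.1}$$

*Step 1: few irrelevant predictors enter.* Choose $\theta<1/2$ with $2\zeta\theta=1+2c_0$ for some $c_0>0$. Let $|\mathcal M|=o(n/K)$ and $j\notin\mathcal T\cup\mathcal M$.

In bin $k$, project $\mathbf Z_{(j)}/v_j(u_k)^{1/2}$ onto the orthogonal complement of $\mathcal W_k$ and the columns in $\mathcal M$. Use an orthonormal basis whose first vector is parallel to the current residual, which is nonzero almost surely. Given $\boldsymbol Y$ and the columns in $\mathcal T\cup\mathcal M$, the projected vector satisfies the assumptions of Lemma 5.2 with $m=n_k$. This follows from (C3), Lemma 5.1(b) and (5.1). Its ratio $R$ equals $\mathrm{RSS}_k(\mathcal M)/\mathrm{RSS}_k(\mathcal M\cup\{j\})$. The bins are independent, so

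$$\mathrm E\big[e^{\theta\{\ell(\mathcal M)-\ell(\mathcal M\cup\{j\})\}}\,\big|\,\boldsymbol Y,\mathbf Z_{(\mathcal T\cup\mathcal M)}\big]\le C^K.\tag{5.2}$$

Suppose that a step adds to $\mathcal M$ a set with relevant part $B'$ and irrelevant part $B''$. Comparison with the candidate $B'$ gives

$$\ell(\mathcal M\cup B')-\ell(\mathcal M\cup B'\cup B'')\ge2\zeta|B''|\ln p.\tag{5.3}$$

Put $C_0=5/c_0$ and $m_0=\lfloor C_0s\ln n/\ln p\rfloor$. Suppose that the number of selected irrelevant predictors exceeds $m_0$. Stop at the first step where it does, and call this number $m$; then $m\le m_0+D$. List the selected indices in order of entry, placing the relevant ones first within each step. By (5.3), the decrements of $\ell$ at the irrelevant entries sum to at least $2\zeta m\ln p$.

For a fixed list, repeated use of (5.2) and Markov's inequality bound the probability of this by $C^{Km}p^{-(1+2c_0)m}$. There are at most $p^m(s+1)^{s+m+1}$ such lists. The total probability is thus at most

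$$(s+1)^{s+1}\sum_{m>m_0}\{(s+1)C^Kp^{-2c_0}\}^m\le2n^{4s}p^{-c_0(m_0+1)}\le2n^{-s}.$$

Now suppose that $D\ln n=o(\ln p)$. Following Tropp and Gilbert [22], run the algorithm using only candidates in $\mathcal T$. This path has at most $s+1$ models and does not depend on the irrelevant columns. The actual path follows it until an irrelevant predictor first enters, and at that step there are at most $(s+1)^D$ choices of $B'$. By (5.2) and (5.3), such an entry has probability at most

$$(s+1)^{D+1}\sum_{m\ge1}(C^Kp^{-2c_0})^m\longrightarrow0.$$

It remains to prove that $\mathcal T\subset\widehat{\mathcal M}$.

*Step 2: uniform approximation of residuals.* Let $\mathbb M$ be the family of models with at most $m_0$ irrelevant indices. In bin $k$, let $\boldsymbol r_{\mathcal M}$ be the residual vector of $\mathcal M$, and let $\boldsymbol z_B$ have entries $\sum_{j\in B}\beta_j(u_k)Z^*_{ij}$. We claim that, with probability tending to one,

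$$\begin{aligned}\|\boldsymbol r_{\mathcal M}\|^2&=n_k\{V_A(u_k)+o(1)\},&\boldsymbol e_B^\top\boldsymbol r_{\mathcal M}&=n_k\{V_B(u_k)+o(1)\},\\ \|\boldsymbol e_B\|^2&=O(n_k),&\|\boldsymbol z_B\|^2&=n_k\{w_B(u_k)+o(b_B^2)\},\end{aligned}\tag{5.4}$$

uniformly over $k$, $\mathcal M\in\mathbb M$ and $B\subset A=\mathcal T\setminus\mathcal M$.

There are at most $K4^s(p+1)^{m_0}=\exp\{O(s\ln n)\}$ such triples. Take $t$ to be a large multiple of $s\ln n$, so that $t=o(n_k)$ by (5.1). Any bound that fails with probability $O(e^{-t})$ for each triple then holds for all triples with probability tending to one.

Bernstein's inequality for sums of Gaussian products gives the second line of (5.4). It also gives the first line with $\boldsymbol e_A$ in place of $\boldsymbol r_{\mathcal M}$. It is therefore enough to show that $\|\boldsymbol r_{\mathcal M}-\boldsymbol e_A\|=o(\sqrt{n_k})$.

Let $\mathbf P$ project onto the span of $\mathcal W_k$ and the columns in $\mathcal M$. Then

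$$\boldsymbol r_{\mathcal M}-\boldsymbol e_A=-\mathbf P\boldsymbol e_A+(\mathbf I-\mathbf P)\Big\{\boldsymbol m_0-\sum_{j\in\mathcal M\cap\mathcal T}\beta_j(u_k)\boldsymbol m_j+\boldsymbol d\Big\},$$

where $d_i=\sum_{j\in\mathcal M\cap\mathcal T}\{\beta_j(U_i)-\beta_j(u_k)\}Z^*_{ij}$.

For fixed $\mathcal M$, the vector $\boldsymbol e_A$ is independent of $\mathbf P$. Hence $\|\mathbf P\boldsymbol e_A\|^2\le C(\operatorname{rank}\mathbf P+t)=o(n_k)$ except with probability $e^{-t}$. The mean terms contribute $o(\sqrt s)$ by Lemma 5.1(b). The $d_i$ are independent centered Gaussians of variance $O(K^{-2})$, so $\|\boldsymbol d\|^2=O(n_k/K^2)$ with the same exceptional probability. This proves (5.4).

*Step 3: leaving out a set of relevant predictors.* The gain from a small set $B$ can be much smaller than the errors in the first line of (5.4), so it needs a separate argument.

Call a nonempty $B\subset\mathcal T$ *strong* if $nb_B^2\ge c_1|B|\ln p$. By Lemma 5.1, we can fix $c_1>0$ so that $n\Delta(B,A)\ge2|B|\ln p$ implies that $B$ is strong.

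Let $\widehat{\mathcal M}_B$ be the output when the columns in $B$ are withheld from the algorithm. This model and its residuals are functions of $\boldsymbol e_B$ and the columns outside $B$. In bin $k$, Gaussian regression row by row gives

$$z_{B,i}=\lambda_ie_{B,i}+\xi_i,\qquad\lambda_i=\frac{\sum_{j\in B}\beta_j(u_k)\beta_j(U_i)v_j(U_i)}{V_B(U_i)}=\frac{w_B(u_k)}{V_B(u_k)}+O\Big(\frac{b_B^2}K\Big).\tag{5.5}$$

The $\xi_i$ are independent centered Gaussians of variance at most $\kappa b_B^2$. They are independent of $\boldsymbol e_B$ and of the columns outside $B$.

Put $\rho_n=(K\ln n/\ln p)^{1/4}\to0$ and $\boldsymbol r=\boldsymbol r_{\widehat{\mathcal M}_B}$. For strong $B$ and large $n$, the inequality

$$|\boldsymbol\xi^\top\boldsymbol r|\le\rho_nb_B^2\sqrt{n_k}\,\|\boldsymbol r\|\tag{5.6}$$

fails with probability at most $2\exp(-c\rho_n^2|B|\ln p/K)\le n^{-3|B|}$. Since $s\le n$ and $K\le n^{1/3}$, (5.6) holds for all bins and all strong sets with probability tending to one.

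*Step 4: the algorithm cannot stop early.* Work on the events of Steps 1–3, and suppose that $A=\mathcal T\setminus\widehat{\mathcal M}$ is nonempty. Choose $B\subset A$ with $1\le|B|\le D$ and $\Delta(B,A)\ge|B|\Gamma_D$. This set is strong. None of its members was selected, so withholding them changes no step. Hence $\widehat{\mathcal M}_B=\widehat{\mathcal M}\in\mathbb M$, and (5.4)–(5.6) give

$$\boldsymbol z_B^\top\boldsymbol r=n_k\{w_B(u_k)+o(b_B^2)\}.$$

By Lemma 5.1(b), the span of $\mathcal W_k$ and the columns in $B$ contains a vector $\boldsymbol z$ with $\|\boldsymbol z-\boldsymbol z_B\|=o(|B|^{1/2}b_B)$. Because $B$ is strong and $K=o(\ln p)$, this distance is $o(b_B^2\sqrt{n_k})$. Consequently,

$$\mathrm{RSS}_k(\widehat{\mathcal M}\cup B)\le\|\boldsymbol r-\boldsymbol z\|^2=\|\boldsymbol r\|^2-n_k\{w_B(u_k)+o(b_B^2)\}.$$

Divide by $\|\boldsymbol r\|^2$ and take logarithms, noting that $V_{A\setminus B}/V_A\ge c$. Summing over bins and using Lemma 5.1, we obtain

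$$\ell(\widehat{\mathcal M})-\ell(\widehat{\mathcal M}\cup B)\ge\sum_kn_k\psi_{B,A}(u_k)-o(nb_B^2)=\{1-o(1)\}n\Delta(B,A)>2\zeta|B|\ln p.$$

Adding $B$ would lower the EBIC, which contradicts the stopping rule. □

### 5.3. Proof of Theorem 3.2

Generate the hidden model by first drawing $(\boldsymbol U,\mathbf X,\boldsymbol Y)$ and the relevant columns, and then independently drawing their positions. The remaining columns are drawn conditionally on $(\boldsymbol U,\mathbf X)$. Put $\Lambda=p^{1-\delta/4}$ and

$$\mathcal G=\{L_B\le\Lambda^{|B|}\text{ for all }B\subset A\text{ with }|B|\le D\}.$$

On $\mathcal E$, Lemma 5.1(c) and the choice of $A$ give $\sum_i\psi_{B,A}(U_i)\le(2-3\delta/4)|B|\ln p$ for these sets. Lemma 5.3 with $\theta=\delta/16$ and Markov's inequality yield

$$\Pr(L_B>\Lambda^{|B|}\,|\,\boldsymbol U,\mathbf X)\le p^{-\delta^2|B|/256}.$$

Since $s=p^{o(1)}$, summing over nonempty $B$ shows that $\Pr(\mathcal G)\to1$.

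Let $\mathcal F$ be generated by $(\boldsymbol U,\mathbf X,\boldsymbol Y)$, the columns outside $\mathcal J_A$, and the positions $J_j$ for $j\notin A$. Given $\mathcal F$, the positions $J_j$, $j\in A$, remain independent and uniform. Let $Q$ be the conditional law under which all columns in $\mathcal J_A$ are independent of these positions and of each other, with their laws from (C2).

Given $(\boldsymbol U,\mathbf X)$, the only information in $\mathcal F$ about the relevant columns labeled by $A$ is $\boldsymbol e_A$. By Bayes' formula, the columns in $J_B$ have conditional density $L_B$ with respect to their law under $Q$. Thus, for $B\subset A$ with $|B|\le D$, and any $h\ge0$ that does not involve the columns in $J_{A\setminus B}$,

$$\mathrm E(h\mathbf 1_{\mathcal G}|\mathcal F,J_A)\le\Lambda^{|B|}\mathrm E_Q(h|\mathcal F,J_A).\tag{5.7}$$

*Proof of* (i). Let $E_B$ be the event that the procedure selects all of $J_B$ when the columns in $J_{A\setminus B}$ are withheld. Suppose that the first selected set to meet $J_A$ meets it in $J_B$. Withholding $J_{A\setminus B}$ does not change the path up to and including that step, so $E_B$ occurs.

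Under $Q$, the output of the restricted run is independent of $J_B$ and has at most $dD$ members. Hence $Q(E_B)\le(dD/N)^{|B|}$. By (5.7), the probability of selecting any member of $J_A$ is at most

$$\Pr(\mathcal G^c)+(1+\Lambda dD/N)^s-1.$$

This tends to zero because $s\Lambda dD/N=p^{-\delta/4+o(1)}$.

*Proof of* (ii). Fix a value of $\mathcal F$ with $\Pr(\mathcal G|\mathcal F)\ge1/2$; such values have probability tending to one. Write $\|h\|_*^2=\mathrm E(\|h\|^2\mathbf 1_{\mathcal G}|\mathcal F)$, and let $\|\cdot\|_Q$ be the $L_2(Q)$ norm.

The vector $\boldsymbol g=(g_l)_{l\in\mathcal J_A}$ has an orthogonal Efron–Stein decomposition [5] under $Q$:

$$\boldsymbol g=\sum_{F\subset\mathcal J_A,\ |F|\le D}\boldsymbol g^F,$$

where $\boldsymbol g^F$ depends only on the columns in $F$. For $B\subset A$, let $\boldsymbol g^{[B]}$ be the sum of the terms with $F\cap J_A=J_B$. It vanishes if $|B|>D$.

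Put $a=(\Lambda D/N)^{1/2}=p^{-\delta/8+o(1)}$. Since $\Pr(J_B\subset F)\le(D/N)^{|B|}$, orthogonality and (5.7) give

$$\|\boldsymbol g^{[B]}\|_*\le a^{|B|}\|\boldsymbol g\|_Q.$$

Given $(\mathcal F,J_A)$, the vector $\boldsymbol g^{[\emptyset]}$ depends only on irrelevant columns and is independent of $\mathcal G$. Also $\Pr(\mathcal G|\mathcal F,J_A)=\Pr(\mathcal G|\mathcal F)$ and $\Pr(F\cap J_A\ne\emptyset)\le D/N$. Therefore

$$\|\boldsymbol g^{[\emptyset]}\|_*^2\ge\tfrac12(1-D/N)\|\boldsymbol g\|_Q^2.$$

As $\sum_{B\ne\emptyset}a^{|B|}\le(1+a)^s-1\to0$, the triangle inequality gives, for large $n$,

$$\|\boldsymbol g\|_*\ge\tfrac12\|\boldsymbol g\|_Q.\tag{5.8}$$

Now fix $j\in A$. For every $l$ and $F$,

$$\Pr(J_j=l,\ J_{B\setminus\{j\}}\subset F)\le(D/N)^{|B\cup\{j\}|}.$$

The same use of (5.7) bounds the $\|\cdot\|_*$ norm of coordinate $J_j$ of $\boldsymbol g^{[B]}$ by $a^{|B\cup\{j\}|}\|\boldsymbol g\|_Q$. Summing over $B$ and applying (5.8), we get

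$$\|g_{J_j}\|_*\le2a(1+a)^s\|\boldsymbol g\|_Q\le5a\|\boldsymbol g\|_*.$$

Restrict the loss to $\mathcal G$ and expand the square. The conditional risk is at least

$$\|\boldsymbol g\|_*^2-10sa\|\boldsymbol g\|_*+|A|\Pr(\mathcal G|\mathcal F)\ge|A|\Pr(\mathcal G|\mathcal F)-25s^2a^2.$$

Since $sa\to0$, taking expectations proves (ii). The argument places no restriction on the dependence on columns outside $\mathcal J_A$.

*Proof of* (iii). Here (5.7) applies with $B=A$. Under $Q$ the list is independent of $J_A$. Its coverage probability is therefore at most $\Pr(\mathcal G^c)+(\Lambda d/N)^{|A|}\to0$. □

### 5.4. Proof of Theorem 4.1

Take $\omega$ so small that every window lies in $[0,1]$. Write $o_\omega(1)$ for a quantity that tends to zero, uniformly in the sets and points considered, as $s\to\infty$ and then $\omega\to0$. For fixed $\omega$, (C7) and integration by parts give

$$\frac1{s\omega}\sum_{j:c_j=c,\ t_j\in I'}\varphi_c\Big(\frac{u-t_j}\omega\Big)\longrightarrow\frac1\omega\int_{I'}\varphi_c\Big(\frac{u-t}\omega\Big)\nu_c(t)\,dt,\tag{5.9}$$

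uniformly in $u$ and in intervals $I'\subset I$.

*Lower bound for $\Gamma_1$.* Let $A\subset\mathcal T$ be nonempty. For each type $c$ present in $A$, let $j_c\in A$ be a predictor of that type with the smallest location, and call this location $x_c$.

Sort the $x_c$, and let $\Theta$ consist of the types that precede the first gap larger than $2\omega$. If there is no such gap, let $\Theta$ contain all types present. Put

$$x=\min_{c\in\Theta}x_c,\qquad I_0=\Big[x-\omega,\ \max_{c\in\Theta}x_c+\omega\Big].$$

This interval has length at most $2m\omega$. It meets no window of a member of $A$ whose type is outside $\Theta$. Define

$$F(u)=\sigma^2(x)+\sum_{c\in\Theta}\nu_c(x)\int_{-\infty}^{(u-x_c)/\omega}\varphi_c(y)\,dy.$$

Every member of $A$ of type $c$ has location at least $x_c$. By (5.9) and continuity, $V_A\le F+o_\omega(1)$ on $I_0$. Moreover $F'\le s\sum_{c\in\Theta}\nu_c(x)w_{j_c}$. Since $\Delta(\{j\},A)\ge\mathrm E(w_j/V_A)$, it follows that

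$$\begin{aligned}s\sum_{c\in\Theta}\nu_c(x)\Delta(\{j_c\},A)&\ge\{1-o_\omega(1)\}\pi(x)\int_{I_0}\frac{F'(u)}{F(u)}\,du\\&=\{1-o_\omega(1)\}\pi(x)\ln\Big\{1+\sum_{c\in\Theta}\frac{\nu_c(x)a_c}{\sigma^2(x)}\Big\}\\&\ge\{1-o_\omega(1)\}\gamma_*\sum_{c\in\Theta}\nu_c(x).\end{aligned}$$

Some $j_c$ therefore satisfies $s\Delta(\{j_c\},A)\ge\gamma_*-o_\omega(1)$. As $A$ was arbitrary, $s\Gamma_1\ge\gamma_*-o_\omega(1)$.

*Upper bound for $\Gamma_s$.* Let $(x,\Theta)$ attain $\gamma_*$, and let $I'\subset I$ be an interval of length $\sqrt\omega$ containing $x$. Let $A$ consist of the predictors with type in $\Theta$ and location in $I'$. Then

$$|A|/s=\{1+o_\omega(1)\}\sqrt\omega\sum_{c\in\Theta}\nu_c(x).$$

The function $w_A-\iota|A|/s$ vanishes outside an interval of length $\sqrt\omega+2\omega$. By (5.9), it is at most $\sum_{c\in\Theta}\nu_c(x)a_c+o_\omega(1)$. The constant part $\iota|A|/s$ adds at most $\omega|A|/(s\min\sigma^2)$ to $\Delta(A,A)$. Hence (3.2) gives

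$$s\Gamma_s\le s\Delta(A,A)/|A|\le\gamma_*+o_\omega(1).$$

Since $\Gamma_1\le\Gamma_D\le\Gamma_s$, this proves (4.2). For small enough $\omega$, assertion (i) follows from Theorem 3.1 with $\zeta=1+\delta/8$, and assertion (ii) follows from Theorem 3.2(iii). □
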